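# How much of the Pareto-front is needed to maximize a product?

Claude

*Autonomous unpublished manuscript*

**Abstract** Bökler et al. (Math Methods Oper Res, 2022) obtained an FPTAS for the Rectangular Knapsack Problem (RKP) by approximating the whole Pareto-front of a bi-objective problem. We ask how many solutions are needed if the objectives will be combined by a product, or by any weighted power mean of order at least $-\rho$, with unknown weights. For fixed $\rho\ge0$ and a fixed number $d$ of objectives, we show that the exponent of $1/\varepsilon$ in this number is $(d-1)/2$, half of that for the front. Such a set can be computed in a time whose exponent is arbitrarily close to (a) $(d-1)/2$ under a cardinality constraint, and (b) $(d+1)/2$ under a knapsack constraint. Unconditional bounds on the output size show that (a) is optimal, and that (b) is optimal if all capacities have to be served at once. For RKP we obtain running time $\mathcal O(n^{5/2}\varepsilon^{-1/2}\log^2(n/\varepsilon))$.

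**Keywords** Knapsack problems · Multiobjective optimization · Approximation · Power means · Coresets

## 1 Introduction

We study the following family of problems.

**Definition 1** Given $C\in\mathbb N^{d\times n}$, $w\in\mathbb N^n$, and $\kappa\in\mathbb N$, the *Multiobjective Knapsack Problem* (MOKP) is
$$\max\ Cx\quad\text{s.t.}\quad w^{\mathsf T}x\le\kappa,\quad x\in\{0,1\}^n .$$
Let $Y$ be the set of value vectors $Cx$ of feasible solutions. An instance is *cardinality-constrained* if $w=\mathbf 1$. If in addition $d=2$, maximizing $y_1y_2$ over $y\in Y$ is the *Rectangular Knapsack Problem* (RKP). ◁

In RKP, the columns of $C$ are rectangles. We chain at most $\kappa$ of them corner to corner and want a large bounding box. Schulze et al. (2020) introduced the problem. Bökler et al. (2022) proved it **NP**-hard and gave an FPTAS with running time $\mathcal O(\varepsilon^{-1}n^3\log(nW))$, where $W$ is the smaller of the two row maxima of $C$.

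Their algorithm computes an *$\varepsilon$-Pareto set*, i.e., a set $S\subseteq Y$ that contains some $y'\ge(1-\varepsilon)y$ for every $y\in Y$. The product is used only in the last step. Such a set even serves a decision maker who refuses to trade width for height, whereas a product permits this trade. We ask how much can be saved as a result.

For weights $\lambda\ge\mathbf 0$ with sum 1, the *power mean* of order $p\in\mathbb R$ is
$$M_{p,\lambda}(y):=\Big(\sum_j\lambda_jy_j^p\Big)^{1/p}\ \ (p\neq0),\qquad M_{0,\lambda}(y):=\prod_jy_j^{\lambda_j}.$$
Order 1 gives weighted sums, order 0 gives RKP and the weighted Nash welfare, and the limit $p\to-\infty$ is a minimum.

**Definition 2** Let $\rho\ge0$. A set $S\subseteq Y$ is a *$(\rho,\varepsilon)$-representation* if for all $p\ge-\rho$ and all $\lambda$,
$$\max_{y\in S}M_{p,\lambda}(y)\ge(1-\varepsilon)\max_{y\in Y}M_{p,\lambda}(y).\qquad ◁$$

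The established way to optimize such functions is through $\varepsilon$-Pareto sets (Papadimitriou and Yannakakis 2000; Mittal and Schulz 2013). For MOKP, Erlebach et al. (2002) compute one in time $\mathcal O(\varepsilon^{-d}n^{d+1}\log^dU)$, where $U$ bounds the objective values. Under a cardinality constraint, the method of Bökler et al. (2022) has exponent $d-1$. The FPTAS for the weighted Nash welfare of $d$ agents by Garg et al. (2021) also trims on a grid.

For weighted sums, an approximate convex hull suffices (Diakonikolas and Yannakakis 2008). A bounded convex body can be approximated with $\mathcal O(\varepsilon^{-(d-1)/2})$ vertices (Dudley 1974; Bronshteyn and Ivanov 1975), and this is the basis of *$\varepsilon$-kernels* (Agarwal et al. 2004). Gaubert et al. (2011) obtain a similar square-root rate for semiconvex value functions in optimal control. The hull of $Y$ does not help with products, however: among $(9,1)$, $(1,9)$, and $(4,4)$, the largest rectangle lies strictly below the segment joining the other two. Power transformations are known to convexify a Pareto-front (Li 1996), but they destroy the additivity on which dynamic programming relies.

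***Our contribution.*** We show that a dynamic program may nevertheless prune by convex hulls in logarithmic or power coordinates. The reason is Minkowski's inequality. For fixed $d\ge2$, fixed $\rho$, and any $\gamma>0$, we obtain the following exponents of $1/\varepsilon$.

| | $\varepsilon$-Pareto set | $(\rho,\varepsilon)$-representation |
|---|---|---|
| size | $d-1$ | $(d-1)/2$ |
| time, cardinality constraint | $d-1$ | $(d-1)/2+\gamma$ |
| time, knapsack constraint | $d$ | $(d+1)/2+\gamma$ |

In Sect. 3 we prove lower bounds on the output size. They match the first two rows, and the third if all capacities are served at once. They also match our dependence on $\rho$ as long as $1+\rho\le1/(64d\varepsilon)$.

In Sect. 4 we establish the pruning rule and combine it with kernels from the literature. This settles the cardinality-constrained case and gives faster schemes for RKP and for the Nash welfare of a fixed number of agents.

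A knapsack constraint calls for one small set that approximates the hull of every prefix of a point sequence. We construct such a set in almost linear time in Sect. 5 and apply it in Sect. 6.

## 2 Preliminaries

Throughout, $d\ge2$ and $\gamma>0$ are constants, and $\varepsilon\in(0,1/2]$. We set $q:=1+\rho$ and assume $q\le1/\varepsilon$. Let $U\ge2$ bound the row sums of $C$, let $L:=\log_2U$, and let $c_i$ be the $i$-th column of $C$. Vectors are compared component-wise. Arithmetic operations, rounding, logarithms, and powers have unit cost. We abbreviate
$$s(\varepsilon):=L^{d-1}(q/\varepsilon)^{(d-1)/2}.$$

For a random variable $X\ge0$ with finitely many values, let $\mu_p(X):=(\mathbb E X^p)^{1/p}$ and $\mu_0(X):=\exp\mathbb E\ln X$. If $p\le0$ and $\Pr[X=0]>0$, we set $\mu_p(X):=0$. Thus $M_{p,\lambda}(y)=\mu_p(y_J)$ for an index $J$ with distribution $\lambda$. We write $\mu:=\mu_{-\rho}$ and use three classical facts (Hardy et al. 1952, Chap. II).

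- **(M1)** $\mu_p(X)$ is non-decreasing in $p$, and it is monotone and positively homogeneous in $X$.
- **(M2)** $\mu(X+r)\ge\mu(X)+r$ for every constant $r\ge0$. This is Minkowski's inequality for orders below 1.
- **(M3)** $\mu_p(X)=\mu_p\big(\mu_p(X\mid V)\big)$ for every discrete random variable $V$.

Finally, let $\varphi(t):=\int_1^t\tau^{-q}\,d\tau$ and $\beta:=1+1/q$. Then $\varphi(\mu(X))=\mathbb E\varphi(X)$ for $X>0$. Moreover, $\beta^q\le e$ and $\beta^{q+1}\le4$.

## 3 Lower bounds

We first show that a suitable mean can only be served by vectors close to a prescribed target.

**Lemma 3** *Let $64dq\varepsilon\le1$. Let $y^*$ have coordinate sum $N>0$ and $y_j^*\ge N/(2d)$ for all $j$, and choose $\lambda_j$ proportional to $(y^*_j)^q$. If $y\ge\mathbf 0$ satisfies $\mathbf 1^{\mathsf T}y\le N$ and $M_{-\rho,\lambda}(y)\ge(1-\varepsilon)M_{-\rho,\lambda}(y^*)$, then*
$$\mathbf 1^{\mathsf T}y\ge(1-\varepsilon)N\quad\text{and}\quad\|y-y^*\|_\infty\le N\sqrt{32d\varepsilon/q}.$$

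*Proof* Let $X$ equal $y_j/y_j^*$ with probability $y_j^*/N$. The ratio of the two means is $\mu(X)$. Hence $X>0$ and $1-\varepsilon\le\mu(X)\le\mathbb EX=\mathbf 1^{\mathsf T}y/N\le1$, which proves the first claim.

The function $g(t):=t-1-\varphi(t)$ is convex with $g(1)=g'(1)=0$. On $(0,\beta]$ we have $g''(t)=qt^{-q-1}\ge q/4$. Thus $g(t)\ge\frac q8\min\{|t-1|,1/q\}^2$ for all $t>0$. On the other hand,
$$\mathbb Eg(X)\le-\varphi(1-\varepsilon)\le\varepsilon(1-\varepsilon)^{-q}\le2\varepsilon .$$
So $g(y_j/y_j^*)\le4d\varepsilon<1/(8q)$ for every $j$, and therefore $|y_j/y^*_j-1|\le\sqrt{32d\varepsilon/q}$. □

**Theorem 4** *Let $64dq\varepsilon\le1$. There are instances with $n,L\in\mathcal O(\log(1/\varepsilon))$ of the following two kinds.*

*(a) The instance is cardinality-constrained, and every $(\rho,\varepsilon)$-representation has size $\Omega((q/\varepsilon)^{(d-1)/2})$.*

*(b) Every set of solutions that contains a $(\rho,\varepsilon)$-representation for each capacity $k\le\kappa$ has size $\Omega(q^{(d-1)/2}\varepsilon^{-(d+1)/2})$.*

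*Proof* Let $h:=\lceil\log_2(1/\varepsilon)\rceil$ and $H:=2^h$, and let $e_j$ denote the unit vectors. Note that $H\varepsilon\ge1$ and $H\sqrt{\varepsilon/q}\ge1$.

(a) Let $\kappa:=2d^2h$ and $N:=\kappa H$. The items are $\kappa$ copies of $He_j$ for each $j\le d$, and the *bit items* $He_d+2^i(e_j-e_d)$ for $j<d$ and $0\le i<h$. Every item has coordinate sum $H$, so $\mathbf 1^{\mathsf T}y\le N$ on $Y$.

Call an integer vector $y^*$ a *target* if its sum is $N$ and all its entries are at least $N/(2d)=dhH$. Every target lies in $Y$. Indeed, for $j<d$ we realize $y^*_j$ by $\lfloor y_j^*/H\rfloor$ copies of $He_j$ and at most $h$ bit items. This uses at most $(N-y_d^*)/H+(d-1)h\le\kappa$ items, and we fill up to $\kappa$ items with copies of $He_d$.

There are $\Omega(N^{d-1})$ targets. By Lemma 3, one vector serves the means of only $\mathcal O((N\sqrt{\varepsilon/q})^{d-1})$ of them.

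(b) The items are $2^ie_j$ with weight $2^i$, for $j\le d$ and $0\le i<h$, and $\kappa:=dH$. Every $y\in\{0,\dots,H-1\}^d$ is a value vector, with weight $\mathbf 1^{\mathsf T}y$. The targets are the $(H/2)^d$ vectors $y^*\in\{H/2,\dots,H-1\}^d$, each with capacity $\mathbf 1^{\mathsf T}y^*$.

If $y$ serves $y^*$, Lemma 3 leaves $\mathcal O(\varepsilon H)$ possibilities for $\mathbf 1^{\mathsf T}y^*$. It leaves $\mathcal O(H\sqrt{\varepsilon/q})$ possibilities for each of $y_1^*,\dots,y_{d-1}^*$. Dividing the number of targets by the product of these bounds gives the claim. □

An $\varepsilon$-Pareto set is a $(\rho,\varepsilon)$-representation for every $\rho$. Choosing $q=1/(64d\varepsilon)$ gives:

**Observation 5** *For small $\varepsilon$, the instances in Theorem 4(a) require $\varepsilon$-Pareto sets of size $\Omega(\varepsilon^{-(d-1)})$.*

Hence no algorithm that approximates the whole front can attain the exponent of the next section.

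## 4 An FPTAS via kernels

The classical enumeration of Nemhauser and Ullmann (1969) discards a vector if another vector dominates it. We also discard it if a lottery over other vectors does.

**Definition 6** Let $\theta\in(0,1]$. A finite set $S\subset\mathbb R^d_{\ge0}$ *$\theta$-covers* $y$ if there is a random vector $Z$ with values in $S$ such that $\mu(Z_j)\ge\theta y_j$ for all $j$. ◁

**Lemma 7** *Let $S$ $\theta$-cover $y$.*

*(a) For every $r\in\mathbb R^d_{\ge0}$, the set $S+r$ $\theta$-covers $y+r$.*

*(b) If $S'$ $\theta'$-covers every vector of $S$, then $S'$ $\theta\theta'$-covers $y$.*

*(c) For all $p\ge-\rho$ and all $\lambda$, we have $\max_{y'\in S}M_{p,\lambda}(y')\ge\theta M_{p,\lambda}(y)$.*

*Proof* Let $Z$ be as in Definition 6.

(a) By (M2), $\mu(Z_j+r_j)\ge\theta y_j+r_j\ge\theta(y_j+r_j)$.

(b) Draw $Z$, and then draw $Z'$ from the lottery on $S'$ that covers the outcome. By (M3) and (M1), $\mu(Z_j')\ge\mu(\theta'Z_j)\ge\theta\theta'y_j$.

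(c) By (M1), $\mu_p(Z_j)\ge\theta y_j$. Let $J$ have distribution $\lambda$ and be independent of $Z$. We apply (M3) once conditioning on $J$ and once on $Z$:
$$\theta M_{p,\lambda}(y)\le\mu_p(Z_J)=\mu_p\big(M_{p,\lambda}(Z)\big)\le\max_{y'\in S}M_{p,\lambda}(y').\qquad □$$

The case $\rho=0$, $\theta=1$ is an exact rule for RKP.

**Observation 8** *Among partial RKP solutions on the same items, with equal cardinality and positive values, only the vertices of the convex hull of the points $(\ln y_1,\ln y_2)$ need to be kept.*

To find small covers, we divide the value space into cells. For $t\in\mathbb N$, let $\Delta(t):=\lfloor\log_\beta t\rfloor$ if $t\ge1$, and $\Delta(0):=-1$. The *cell* of $y$ is $(\Delta(y_1),\dots,\Delta(y_d))$. Each entry takes $\mathcal O(qL)$ values. Within a cell, we use the coordinates
$$z_j(y):=q\,\varphi\big(y_j/\beta^{\Delta(y_j)}\big)\ \text{ if }y_j\ge1,\qquad z_j(y):=0\ \text{ otherwise}.$$
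Since $\varphi'\le1$ on $[1,\beta]$, we have $z(y)\in[0,1]^d$.

**Lemma 9** *Let $0<\varepsilon'\le\varepsilon$, and let $y$ and all vectors of $S$ lie in one cell. If $z(y)$ has Euclidean distance at most $q\varepsilon'/3$ from $\operatorname{conv}z(S)$, then $S$ $(1-\varepsilon')$-covers $y$.*

*Proof* There is a lottery $Z$ on $S$ with $\mathbb Ez_j(Z)\ge z_j(y)-q\varepsilon'/3$ for all $j$. Nothing is required if $y_j=0$. Otherwise, let $b:=\beta^{\Delta(y_j)}$. Then
$$\varphi(\mu(Z_j)/b)\ge\varphi(y_j/b)-\varepsilon'/3.$$
Both arguments lie in $[1,\beta]$, where $\varphi'\ge1/e$. Hence $\mu(Z_j)\ge y_j-\varepsilon'b\ge(1-\varepsilon')y_j$. □

For a finite $P\subset\mathbb R^d$, let $\omega_u(P):=\max_{z\in P}u^{\mathsf T}z-\min_{z\in P}u^{\mathsf T}z$. A *$\delta$-kernel* is a subset $Q\subseteq P$ with $\omega_u(Q)\ge(1-\delta)\omega_u(P)$ for all $u$. If $P\subseteq[0,1]^d$, every point of $P$ is then within distance $\delta\sqrt d$ of $\operatorname{conv}Q$.

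Arya et al. (2017, Theorem 1.1) compute a $\delta$-kernel of $m$ points, of size $\mathcal O(\delta^{-(d-1)/2})$, in time $\mathcal O(m\log(1/\delta)+\delta^{-(d-1)/2-\gamma})$. For $d=2$, time $\mathcal O(m\log(1/\delta))$ suffices (Chan 2006).

**Lemma 10** *Let $0<\varepsilon'\le\varepsilon$. Given $m$ vectors in $\mathbb N^d$ with entries at most $U$, we can select $\mathcal O(s(\varepsilon'))$ of them that $(1-\varepsilon')$-cover each of the $m$ vectors. This takes time $\mathcal O(m\log(L/\varepsilon')+s(\varepsilon')\varepsilon'^{-\gamma})$. For $d=2$, the second term can be omitted.*

*Proof* Two cells are on the same *diagonal* if they have their entries $-1$ in the same positions and all other entries differ by one common integer. There are $\mathcal O((qL)^{d-1})$ diagonals. On each, we keep only the highest non-empty cell, since any of its vectors dominates all vectors in lower cells.

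In each remaining cell, we compute a $\big(q\varepsilon'/(3\sqrt d)\big)$-kernel in the coordinates $z$. Lemma 9 gives the covering property. The total size is $\mathcal O((qL)^{d-1}(q\varepsilon')^{-(d-1)/2})=\mathcal O(s(\varepsilon'))$. The time bound follows by summing over the cells. □

We call this operation *$\varepsilon'$-pruning*.

**Algorithm 1** We are given a cardinality-constrained instance with $1\le\kappa\le n$. Let $\varepsilon':=\varepsilon/(2n)$. Start with $T_{0,0}:=\{\mathbf 0\}$ and all other sets empty. For $i=1,\dots,n$ and $k=0,\dots,\kappa$, obtain $T_{i,k}$ by $\varepsilon'$-pruning
$$T_{i-1,k}\cup(T_{i-1,k-1}+c_i).$$
Return the $(\varepsilon/2)$-pruning of $\bigcup_kT_{n,k}$. Solutions are recovered by predecessor pointers. ◁

**Theorem 11** *For cardinality-constrained MOKP, Algorithm 1 computes a $(\rho,\varepsilon)$-representation of size $\mathcal O(L^{d-1}(q/\varepsilon)^{(d-1)/2})$ in time*
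$$\mathcal O\big(n\kappa\,L^{d-1}(nq/\varepsilon)^{(d-1)/2}(nL/\varepsilon)^\gamma\big).$$

*Proof* Every vector in $T_{i,k}$ is the value of $k$ of the first $i$ items, so the output lies in $Y$. We claim that $T_{i,k}$ $(1-\varepsilon')^i$-covers the value of every such selection. Before pruning, the factor $(1-\varepsilon')^{i-1}$ holds by induction, using Lemma 7(a) if item $i$ is selected. Lemma 7(b) accounts for the pruning.

As $(1-\varepsilon')^n(1-\varepsilon/2)\ge1-\varepsilon$, the output $(1-\varepsilon)$-covers every $y\in Y$. It is a representation by Lemma 7(c). There are $\mathcal O(n\kappa)$ prunings of $\mathcal O(s(\varepsilon'))$ vectors and one of $\mathcal O(\kappa s(\varepsilon'))$ vectors, so Lemma 10 gives both bounds. □

**Corollary 12** *RKP has an FPTAS with running time $\mathcal O(n^{3/2}\kappa\,\varepsilon^{-1/2}\log^2(n/\varepsilon))\subseteq\mathcal O(n^{5/2}\varepsilon^{-1/2}\log^2(n/\varepsilon))$.*

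*Proof* Let $\alpha_1,\alpha_2$ be the row maxima of $C$. We may assume that they are positive and that $2\le\kappa\le n$. An optimal $y^*$ has $y_1^*y_2^*\ge\alpha_1\alpha_2$ and $y_j^*\le\kappa\alpha_j$, and hence $y_j^*\ge\alpha_j/\kappa$.

Round row $j$ down to multiples of $\varepsilon\alpha_j/(4\kappa^2)$ and rescale it to integers. The rounding reduces $y_j^*$ by at most $\varepsilon y_j^*/4$, and afterwards $L\in\mathcal O(\log(n/\varepsilon))$. Run Algorithm 1 with $\rho=0$ and accuracy $\varepsilon/4$, and select the largest product. The ratio is at least $(1-\varepsilon/4)^4\ge1-\varepsilon$. The time bound follows from the case $d=2$ of Lemma 10. □

**Corollary 13** *Consider $n$ indivisible goods and $d$ agents with additive valuations in $\mathbb N$, each of total value at most $U$. In time $\mathcal O(nL^{d-1}(n/\varepsilon)^{(d-1)/2}(nL/\varepsilon)^\gamma)$, we can compute a list of allocations that $(1-\varepsilon)$-approximates the maximum weighted Nash welfare for every choice of weights.*

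*Proof* Let $v_{ij}$ be the value of good $i$ to agent $j$. Set $\rho=0$, drop the index $k$, and obtain $T_i$ by pruning $\bigcup_j(T_{i-1}+v_{ij}e_j)$. The proof of Theorem 11 applies. □

## 5 Prefix kernels

Under a knapsack constraint, a partial solution may only be replaced by solutions that are no heavier. After sorting by weight, we therefore need to approximate the hull of every prefix of a point sequence. Dynamic kernels (e.g., Agarwal et al. 2010) are small at each moment, whereas we must bound the number of points that are ever used.

We adapt the recursion of Arya et al. (2017), who split a static point set into Macbeath regions. The new part is to bound the number of regions while the hull grows.

For a sequence $P=(z_1,\dots,z_m)$ in $\mathbb R^d$, a pair $(t,u)$ is a *record* if $u^{\mathsf T}z_t\ge u^{\mathsf T}z_{t'}$ for all $t'\le t$.

**Lemma 14** *There is a constant $K$, depending only on $d$, such that the following holds for every fixed $\eta\in(0,1/4]$. In time $\mathcal O(m)$, we can compute at most $K\eta^{-(d+1)/2}\log(1/\eta)$ non-empty subsequences of $P$, called groups, such that*

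- *every index lies in at most $2d$ groups, and*
- *for every record $(t,u)$ with $\omega_u(P)>0$, some group $G$ contains $t$ and has $\omega_u(G)\le2\eta\,\omega_u(P)$.*

*Proof* Apart from the running time, the hidden constants in this proof depend only on $d$.

*Normalization.* Let $d'$ be the affine dimension of $P$. Choose $v_0:=z_1$, and for $i=1,\dots,d'$ let $v_i$ be a point of $P$ farthest from the affine hull of $v_0,\dots,v_{i-1}$. Apply an affine map with $v_0\mapsto\mathbf 0$ and $v_i\mapsto e_i$. By the choice of $v_i$, the new coordinates $\alpha$ of any point satisfy $|\alpha_i|\le1+\sum_{j>i}|\alpha_j|$. Hence $P\subseteq[-2^d,2^d]^d$.

It suffices to consider $u$ in the span of $e_1,\dots,e_{d'}$ with $\|u\|_\infty=1$, and these satisfy $\omega_u(P)\ge1$. We build disjoint groups for each of the $2d$ facets of the cube $\|u\|_\infty\le1$. By symmetry, let $u=(\xi,1)$ with $\xi\in\Xi:=[-1,1]^{d-1}$. We identify a point $(a,b)\in\mathbb R^{d-1}\times\mathbb R$ with the affine function $\xi\mapsto a^{\mathsf T}\xi+b$.

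*Construction.* Round all coordinates to the nearest multiple of $\eta/d$. This changes each function by at most $\eta/2$ on $\Xi$. Let $f_1,f_2,\dots$ be the distinct rounded functions in order of first appearance. Define
$$F_i:=\max_{j\le i}f_j,\qquad g_i:=F_i-f_i\ge0,\qquad N_i:=\{\xi\in\Xi:g_i(\xi)\le2\eta\}.$$
Call $i$ *active* if $g_i(\xi_0)\le\eta$ for some $\xi_0\in\Xi$. As $g_i$ is convex and $\mathcal O(1)$-Lipschitz, $N_i$ is then a polytope of volume $\Omega(\eta^{d-1})$.

For active $i$, affine $f$, and $\sigma>0$, we have
$$|f|\le\sigma\eta\ \text{ on }N_i\quad\Longrightarrow\quad|f|\le\sigma\max\{\eta,2g_i\}\ \text{ on }\Xi.\tag{1}$$
To see this, let $\xi\in\Xi\setminus N_i$ and $\tau:=\eta/(g_i(\xi)-\eta)<1$. By convexity, $\xi_0+\tau(\xi-\xi_0)\in N_i$. Thus $|f(\xi)|\le\sigma\eta+2\sigma\eta/\tau\le2\sigma g_i(\xi)$.

Process the active indices $j$ in increasing order. If some earlier *center* $i$ has $|f_j-f_i|\le\eta/4$ on $N_i$, assign $j$ to one such $i$. Otherwise, make $j$ a center and assign it to itself. The group of a center consists of all points whose rounded function is assigned to it. The number of rounded functions depends only on $\eta$ and $d$, and all tests are linear programs. So the time is $\mathcal O(m)$.

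*Width.* Let $(t,(\xi,1))$ be a record, and let $z_t$ round to $f_j$. The functions $f_1,\dots,f_j$ all appear by position $t$, so $g_j(\xi)\le\eta$. Hence $j$ is active and is assigned to a center $i\le j$. From $F_i\le F_j$ and (1), we get
$$g_i(\xi)\le\eta+f_j(\xi)-f_i(\xi)\le\eta+\tfrac14\max\{\eta,2g_i(\xi)\}.$$
Thus $\xi\in N_i$. Every point in the group of $i$ therefore has a value within $\eta/4+\eta/2$ of $f_i(\xi)$ at $\xi$. The width of the group is at most $2\eta$.

*Number of centers.* Let $\sigma:=1/256$. For a center $i$, let $A_i\subset\mathbb R^d$ be the set of affine functions $f$ with $|f-f_i|\le\sigma\eta$ on $N_i$. Let $R_i:=N_i\times A_i$. We prove three claims.

*(i) Each $R_i$ has volume $\Omega(\eta^d)$.* An affine change of the variable $\xi$ multiplies the volumes of $N_i$ and $A_i$ by reciprocal factors. By the normalization above, applied to the vertices of $N_i$, we may assume that $N_i$ contains the unit simplex and lies in $[-2^d,2^d]^{d-1}$. Then $N_i$ has volume $\Omega(1)$, and $A_i$ contains a ball of radius $\Omega(\eta)$.

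*(ii) Each $f$ lies in $\mathcal O(\log(1/\eta))$ of the sets $A_i$.* For each center $i$ with $f\in A_i$, let
$$S_i:=\{\xi\in\Xi:F_i(\xi)-f(\xi)\le3\eta\}.$$
These sets are convex, shrink as $i$ grows, and satisfy $S_i\supseteq N_i$. On $S_i$, (1) gives $g_i\le3\eta+\sigma\max\{\eta,2g_i\}$, and so $g_i\le4\eta$. Applying (1) again yields $|f-f_i|\le8\sigma\eta=\eta/32$ on $S_i$.

Let $i<j$ be two such centers. As $j$ was not assigned to $i$, some $\zeta\in N_i$ has $|f_j(\zeta)-f_i(\zeta)|>\eta/4$. Hence $|f_j(\zeta)-f(\zeta)|>\eta/8$. On the set $(S_j+\zeta)/2\subseteq S_i$, we thus have
$$|f_j-f|>\eta/16-\eta/64>\eta/32,$$
so this set is disjoint from $S_j$. Consequently, $\operatorname{vol}S_i\ge(1+2^{1-d})\operatorname{vol}S_j$. All these volumes lie between $\Omega(\eta^{d-1})$ and $2^{d-1}$, which proves the claim.

*(iii) The union of the $R_i$ has volume $\mathcal O(\eta^{(d-1)/2})$.* Let $(\xi,f)\in R_i$ with $f=(a,b)$. By (1), the coefficients of $f$ are $\mathcal O(1)$, and
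$$f\le F_i+\eta\ \text{ on }\Xi,\qquad F_i(\xi)\le f(\xi)+3\eta.\tag{2}$$
As in Dudley's argument, we add position and slope. The bijection
$$(\xi,a,b)\mapsto\big(\xi+a,\ f(\xi)+\|a\|^2/2,\ a\big)$$
preserves volume. On the union of the $R_i$, its first two components are $\mathcal O(1)$.

Suppose that $(\xi,f)\in R_i$ and $(\xi',f')\in R_j$ with $i\le j$ agree in these two components, and let $f'=(a',b')$. Then $\xi'-\xi=a-a'$, and
$$f(\xi')-f'(\xi')=a^{\mathsf T}(a-a')+\tfrac12\|a'\|^2-\tfrac12\|a\|^2=\tfrac12\|a-a'\|^2 .$$
By (2), $f(\xi')\le F_i(\xi')+\eta\le F_j(\xi')+\eta\le f'(\xi')+4\eta$. So, with the first two components fixed, the third is confined to a subset of $\mathbb R^{d-1}$ of diameter at most $\sqrt{8\eta}$. Fubini's theorem proves the claim.

By (ii) and (iii), the volumes of the $R_i$ sum to $\mathcal O(\eta^{(d-1)/2}\log(1/\eta))$. By (i), there are $\mathcal O(\eta^{-(d+1)/2}\log(1/\eta))$ centers. □

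**Algorithm 2** We are given a sequence $P$ in $[0,1]^d$ and $\delta\in(0,1)$. Fix a constant $\eta\le1/4$ so small that
$$K\eta^{-(d+1)/2}\log(1/\eta)\le(2\eta)^{-(d+1)/2-\gamma}\quad\text{and}\quad2d\le(2\eta)^{-\gamma}.$$
Let $h$ be the least integer with $(2\eta)^h\sqrt d\le\delta$. Apply Lemma 14 to $P$ and recursively to the groups, down to depth $h$. Return the set $Q$ of the first indices of all sequences in the recursion tree, including $P$. ◁

**Theorem 15** *Algorithm 2 runs in time $\mathcal O(m\delta^{-\gamma})$ and returns $\mathcal O(\delta^{-(d+1)/2-\gamma})$ indices. Every $z_t$ is within distance $\delta$ of $\operatorname{conv}\{z_i:i\in Q,\ i\le t\}$.*

*Proof* We have $(2\eta)^{-h}\in\mathcal O(1/\delta)$. So the tree has $\mathcal O(\delta^{-(d+1)/2-\gamma})$ nodes, and their total length is $\mathcal O((2d)^hm)\subseteq\mathcal O(m\delta^{-\gamma})$.

Fix $t$ and a unit vector $u$. Let $t'\le t$ maximize $u^{\mathsf T}z_{t'}$. Then $(t',u)$ is a record in every subsequence that contains $t'$. We follow Lemma 14 down the tree until the width is zero or the depth is $h$. This leads to a sequence $G\ni t'$ with $\omega_u(G)\le(2\eta)^h\sqrt d\le\delta$.

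The first index $i$ of $G$ lies in $Q$, is at most $t$, and satisfies $u^{\mathsf T}z_i\ge u^{\mathsf T}z_t-\delta$. Since $u$ was arbitrary, the claim follows by separation. □

## 6 An FPTAS for knapsack constraints

**Algorithm 3** Let $\varepsilon':=\varepsilon/(2n)$. We maintain a set $T$ of pairs $(y,k)$ of a value vector and a weight, initially $\{(\mathbf 0,0)\}$. In iteration $i$, we add $(y+c_i,k+w_i)$ for every current $(y,k)\in T$ with $k+w_i\le\kappa$. In each cell, we then sort the pairs by weight, run Algorithm 2 on the points $z(y)$ with $\delta:=q\varepsilon'/3$, and keep only the selected pairs.

After $n$ iterations, we return $T$ and the $(\varepsilon/2)$-pruning $S$ of its value vectors. ◁

**Theorem 16** *For any MOKP instance, the set $S$ is a $(\rho,\varepsilon)$-representation of size $\mathcal O(L^{d-1}(q/\varepsilon)^{(d-1)/2})$. The set $T$ contains a $(\rho,\varepsilon)$-representation for every capacity $k\le\kappa$. The running time is*
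$$\mathcal O\big(nL^d\,q^{(d-1)/2}(n/\varepsilon)^{(d+1)/2}(nL/\varepsilon)^\gamma\big).$$

*Proof* All stored pairs belong to feasible solutions. We claim that after iteration $i$, the value of every selection from the first $i$ items, of weight $k\le\kappa$, is $(1-\varepsilon')^i$-covered by the stored vectors of weight at most $k$.

Before the selection step, the factor $(1-\varepsilon')^{i-1}$ holds by induction and Lemma 7(a). No required pair is lost to the capacity test, as its weight is at most $k$. By Theorem 15 and Lemma 9, every discarded vector is $(1-\varepsilon')$-covered by kept vectors that are no heavier. Lemma 7(b) completes the induction. The statements on $T$ and $S$ now follow from Lemmas 7 and 10.

There are $\mathcal O((qL)^d)$ cells. After each iteration, we therefore have
$$|T|\in\mathcal O\big((qL)^d(q\varepsilon')^{-(d+1)/2-\gamma}\big)\subseteq\mathcal O\big(L^dq^{(d-1)/2}\varepsilon'^{-(d+1)/2-\gamma}\big).$$
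An iteration takes time $\mathcal O(|T|(\log|T|+\varepsilon'^{-\gamma}))$, and the final pruning also fits within the claimed bound. Replacing $\gamma$ by $\gamma/3$ throughout completes the proof. □

Schulze et al. (2020) also consider RKP under a general knapsack constraint. Going through an $\varepsilon$-Pareto set takes time $\mathcal O(n^3\varepsilon^{-2}L^2)$ for this problem. With $d=2$, $\rho=0$, and accuracy $\varepsilon/2$, we get:

**Corollary 17** *RKP with a general knapsack constraint has an FPTAS with running time $\mathcal O(n^{5/2}\varepsilon^{-3/2}L^2(nL/\varepsilon)^\gamma)$.*

## 7 Conclusion

For fixed $d$ and $\rho$, serving all power means of order at least $-\rho$ takes only about the square root of the number of solutions that an approximate Pareto-front takes. The saving carries over to the running time. As $\rho$ grows to $1/\varepsilon$, our size bound rises to the familiar $(L/\varepsilon)^{d-1}$.

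Our lower bounds concern the size of representations, so they do not limit an algorithm that returns a single solution. For RKP there is some evidence that the exponent $1/2$ is hard to improve. The reduction of Bökler et al. (2022, Theorem 6) from cardinality-constrained partition, with numbers at most $B$, has a relative gap of at least $(nB)^{-2}$. An FPTAS with exponent $1/2-\gamma$ would thus solve that problem in time $B^{1-2\gamma}$ times a polynomial in the input length.

We leave open the best dependence on $n$, and whether $(d+1)/2$ is the right exponent for a single knapsack capacity.
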